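\documentclass[11pt]{article}

\usepackage[a4paper,margin=26mm]{geometry}
\usepackage{mathtools}
\usepackage{microtype}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bL}{\hat\beta_{\mathrm L}}
\newcommand{\bR}{\hat\beta_{\mathrm R}}
\newcommand{\lL}{\lambda_{\mathrm L}}
\newcommand{\lR}{\lambda_{\mathrm R}}

\title{Prediction Suboptimality of the Lasso\\ by Comparison with One Gradient Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When the Lasso penalty is large relative to the noise correlations of the selected variables, a centered ridge correction lowers the prediction error. Liu quantified this effect by an eventwise lower bound, proved through closed forms for both estimators, orthogonal projections, and a diagonalization of the selected Gram matrix. We give a short proof of the same bound that uses none of these. The ridge correction is at least as long as a certain gradient step, so by optimality it fits the data at least as well, and the guaranteed progress of that step is exactly the leading term of the bound. No assumption on the design or the noise is needed. We also recover the bound in expectation, and we show that the same comparison gives a sharp form of the inequality and applies to logistic regression.
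\end{abstract}

\section{Introduction}
\label{sec:introduction}

The Lasso \citep{tibshirani1996} uses one penalty both to select variables and to shrink their coefficients. A penalty large enough to keep noise variables out of the model may shrink the remaining coefficients more than prediction requires. This has motivated second stage procedures such as the Relaxed Lasso \citep{meinshausen2007}, least squares refitting \citep{belloni2013}, and the refitting strategies of \citet{chzhen2019}.

\citet{liu2026a} introduced the Lasso--Ridge estimator \(\bR\), which adds a ridge correction to the Lasso \(\bL\) on its equicorrelation set \(E\). The two estimators are compared through the prediction error gap
\[
\Delta:=\frac1n\left\{\|X(\bL-\beta_0)\|_2^2-\|X(\bR-\beta_0)\|_2^2\right\}.
\]
The main theorem of \citet{liu2026b} is a lower bound on \(\Delta\) that holds for every realization of the noise and every positive ridge parameter. The principal high probability and expectation results of that paper rest on it. Its proof first solves the Lasso optimality conditions under a general position assumption and splits the error with orthogonal projections. It then solves for the ridge correction, diagonalizes the selected Gram matrix, and minimizes a rational function over the eigenvalues.

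Two other arguments come close. \citet{liu2026a} compares the ridge objective at its minimizer with its value at zero, and then uses a Neumann series and a diagonalization. This gives a different bound, under a row sum restriction on the ridge parameter. For general quadratic penalties, \citet[Section~5]{liu2026c} notes that the decomposition of \(\Delta\) into a gain term and a noise term follows directly from the model and the Lasso optimality conditions. The gain is again bounded through a closed form and the spectral theorem. For the ridge penalty, the resulting constant involves the least eigenvalue and is in general weaker than that of \citet{liu2026b}.

Our proof never computes the correction. We compare it with one gradient step for the squared loss. The normal equation shows that the correction is at least as long as this step. It therefore pays at least as large a penalty, and it can be optimal only if it fits at least as well. The constant in the theorem is then the usual descent bound for a gradient step.

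The tools are classical. A ridge solution has the best fit among vectors of no greater length \citep{marquardt1963,hoerl1970}, and measuring a step against steepest descent is the Cauchy point argument for trust region methods \citep[Chapter~4]{nocedal2006}. Passing from training error to prediction error at the cost of a linear noise term is standard, and is used for refitting by \citet[Theorem~2 and Lemma~3]{chzhen2019} and \citet{liu2026a}. Our contribution is the choice of a comparison point for which these facts give Liu's bound with its exact constants.

\section{Preliminaries and Background}
\label{sec:preliminaries}

\subsection{Notation and Model Assumptions}

The observations are \(y=X\beta_0+\varepsilon\), with \(X\in\mathbb R^{n\times p}\), \(\beta_0\in\mathbb R^p\), and \(\varepsilon\in\mathbb R^n\). All three are arbitrary unless a statement restricts them. For \(T\subseteq[p]=\{1,\dots,p\}\), a subscript \(T\) selects the columns or coordinates in \(T\), and a subscript \(-T\) selects the others. We write
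\[
\Sigma_{n,T}:=X_T^\top X_T/n,\qquad Z(T):=\|X_T^\top\varepsilon/n\|_\infty .
\]
For a matrix, \(\|\cdot\|_2\) is the operator norm. Empty vectors and matrices have norm zero.

\subsection{The Lasso and Lasso--Ridge Estimators}

\begin{definition}[Lasso and equicorrelation set]
Given \(\lL>0\), let \(\bL\) be any minimizer of \(\frac1{2n}\|y-X\beta\|_2^2+\lL\|\beta\|_1\). Its residual and equicorrelation set are
\[
r:=y-X\bL,\qquad E:=\{j\in[p]:|X_j^\top r/n|=\lL\}.
\]
\end{definition}

\begin{definition}[Lasso--Ridge estimator]
Given \(\lR>0\), which may depend on the data, set \(\bR:=\bL+\hat\delta\), where
\[
\hat\delta:=\underset{\delta\in\mathbb R^p,\ \delta_{-E}=0}{\arg\min}
\left\{\frac1{2n}\|r-X\delta\|_2^2+\frac{\lR}2\|\delta\|_2^2\right\}.
\]
If \(E=\emptyset\), then \(\hat\delta=0\) and the value of \(\lR\) plays no role.
\end{definition}

\begin{remark}
Differentiating the Lasso objective in a nonzero coordinate of \(\bL\) shows that this coordinate belongs to \(E\). Hence \(\bR\) also minimizes \(\frac1{2n}\|y-X\beta\|_2^2+\frac{\lR}2\|\beta-\bL\|_2^2\) subject to \(\beta_{-E}=0\), which is the other form of the definition in \citet{liu2026b}. All Lasso solutions share one fitted vector \citep[Lemma~1]{tibshirani2013}, so \(E\) and \(\Delta\) do not depend on the solution chosen.
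\end{remark}

\section{Main Results}
\label{sec:main}

\subsection{The eventwise bound from one gradient step}

With \(M=\|\Sigma_{n,E}\|_2\), the following statement is the main theorem of \citet[Section~3.1]{liu2026b}, without its standing assumptions of general position and column normalization.

\begin{theorem}[Liu's eventwise lower bound]\label{thm:eventwise}
Let \(\lR>0\) and \(M\geq\|\Sigma_{n,E}\|_2\). Then
\begin{equation}\label{eq:main}
\Delta\geq\lL^2|E|\frac{M+2\lR}{(M+\lR)^2}-\frac{2\lL|E|}{\lR}Z(E).
\end{equation}
In particular, for \(\tau>0\), the event \(\mathcal E_\tau(E):=\{Z(E)\leq\tau\lL\}\) implies
\begin{equation}\label{eq:main-event}
\Delta\geq\lL^2|E|\left(\frac{M+2\lR}{(M+\lR)^2}-\frac{2\tau}{\lR}\right).
\end{equation}
\end{theorem}

\begin{proof}
Both sides vanish if \(E=\emptyset\). Otherwise put \(\Sigma=\Sigma_{n,E}\), \(d=\hat\delta_E\), \(v=X_E^\top r/n\), and \(g=X_E^\top\varepsilon/n\). The definitions of \(E\) and \(Z(E)\) give \(\|v\|_2=\lL\sqrt{|E|}\) and \(\|g\|_2\leq Z(E)\sqrt{|E|}\). A correction \(u\in\mathbb R^{|E|}\) lowers the training error by
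\[
G(u):=\frac1n\left\{\|r\|_2^2-\|r-X_Eu\|_2^2\right\}=2\langle v,u\rangle-\langle\Sigma u,u\rangle .
\]
The gap \(\Delta\) is this expression at \(u=d\), with \(r-\varepsilon=X(\beta_0-\bL)\) in place of \(r\). Thus
\begin{equation}\label{eq:gap}
\Delta=G(d)-2\langle g,d\rangle .
\end{equation}

By definition, \(d\) maximizes \(G(u)-\lR\|u\|_2^2\), so \(v=\Sigma d+\lR d\). Using \(\langle\Sigma d,d\rangle\geq0\) on the left and the triangle inequality on the right, we get
\begin{equation}\label{eq:length}
\lR\|d\|_2\leq\|v\|_2\leq(M+\lR)\|d\|_2 .
\end{equation}
The right inequality says that the gradient step \(w:=v/(M+\lR)\) is no longer than \(d\). Its penalty is then no larger, and the maximality of \(d\) forces
\[
G(d)\geq G(w)\geq2\langle v,w\rangle-M\|w\|_2^2=\lL^2|E|\frac{M+2\lR}{(M+\lR)^2}.
\]
The left inequality gives \(\langle g,d\rangle\leq\|g\|_2\|v\|_2/\lR\leq\lL|E|Z(E)/\lR\). Inserting these two estimates in \eqref{eq:gap} proves \eqref{eq:main}, and hence \eqref{eq:main-event}.
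\end{proof}

\begin{remark}[Comparison with the earlier proofs]
Identity \eqref{eq:gap} and the estimate of the noise term both appear in \citet{liu2026b}. Obtaining the identity from a difference of squares removes the closed form of the Lasso, the projections, and the theorem that general position makes \(X_E\) injective. The new step is \(G(d)\geq G(w)\). It replaces the matrix inverse, the diagonalization, and the monotonicity argument over eigenvalues, which both \citet{liu2026b} and \citet{liu2026c} use to bound the gain. After \eqref{eq:gap} and the normal equation, the Gram matrix enters only through \(\langle\Sigma u,u\rangle\geq0\) and \(\|\Sigma u\|_2\leq M\|u\|_2\).
\end{remark}

\begin{remark}[Global and localized events]
If \(E\subseteq T_0\), then \(Z(E)\leq Z(T_0)\). So \eqref{eq:main-event} holds on \(\{Z(T_0)\leq\tau\lL\}\cap\{E\subseteq T_0\}\) for every \(T_0\subseteq[p]\). This is the localized high probability bound of \citet{liu2026b}, and \(T_0=[p]\) gives the global one.
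\end{remark}

\subsection{The bound in expectation}

The second main result of \citet[Section~3.2]{liu2026b} concerns \(\mathrm{DMSE}:=\mathbb E\Delta\). Here \(X\), \(\beta_0\), and \(\lL\) are deterministic, and \(\nu(T_0):=\mathbb EZ(T_0)\).

\begin{theorem}[Liu's expectation lower bound]\label{thm:expectation}
Suppose that \(\|X_j\|_2^2\leq n\) for all \(j\) and \(\mathbb E[Z([p])^2]<\infty\). Fix \(c>0\) and take \(\lR=c|E|\) whenever \(E\neq\emptyset\). Then
\[
\mathrm{DMSE}\geq\sup_{T_0\subseteq[p]}\frac{2\lL}c
\left\{\frac{c(2c+1)}{2(c+1)^2}\lL\mathbb P(E\neq\emptyset)-\nu(T_0)
-\sqrt{\mathbb E[Z([p])^2]\,\mathbb P(E\not\subseteq T_0)}\right\}.
\]
\end{theorem}

This follows from Theorem~\ref{thm:eventwise} with \(M=|E|\) and the localization step of \citet{liu2026b}. The details are in Appendix~\ref{app:proofs}.

\subsection{Complementary results}

The comparison with a gradient step has two further consequences. Neither is needed for the theorems above, and both are proved in Appendix~\ref{app:proofs}.

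\subsubsection{A sharp noise term}

The inequality \(G(d)\geq G(w)\) discards the difference between the two penalties. Keeping it improves the denominator of the noise term from \(\lR\) to \(M+\lR\) when the noise is moderate.

\begin{corollary}[Sharp eventwise bound]\label{cor:sharp}
In the setting of Theorem~\ref{thm:eventwise}, let \(E\neq\emptyset\) and \(0<\tau\leq\lR/(M+\lR)\). Then, on \(\mathcal E_\tau(E)\),
\begin{equation}\label{eq:sharp}
\Delta\geq\lL^2|E|\left(\frac{M+2\lR}{(M+\lR)^2}-\frac{2\tau}{M+\lR}\right).
\end{equation}
For any \(\tau\in(0,1)\), the choice \(\lR=\tau M/(1-\tau)\) therefore gives \(\Delta\geq(1-\tau)^2\lL^2|E|/M\) on this event.
\end{corollary}

\begin{remark}[Optimality of the constant]
No second stage estimator can guarantee a larger factor than \((1-\tau)^2\). Take \(p=1\), \(\|X_1\|_2^2=n\), \(M=1\), \(\beta_0>\lL\), and \(\varepsilon=\tau\lL X_1\). Then \(E=\{1\}\), \(Z(E)=\tau\lL\), and \(\bL=\beta_0-(1-\tau)\lL\), so the whole Lasso loss is \((1-\tau)^2\lL^2\).

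By comparison, optimizing \eqref{eq:main-event} over \(\lR\) gives the factor \((1-\tau^{1/3})^2(1+2\tau^{1/3})\) \citep{liu2026b}. At \(\tau=1/2\) this is about \(0.11\), against \(1/4\) here. Under the additional condition that \(\lR\) exceed twice the largest absolute row sum of \(\Sigma_{n,E}\), inequality \eqref{eq:sharp} can also be deduced from the sign preservation result of that paper.
\end{remark}

\subsubsection{Generalized linear models}

\citet{liu2026a} lists generalized linear models as a direction for further study. In such models the correction usually has no closed form, but the proof of Theorem~\ref{thm:eventwise} does not need one. Let \(b:\mathbb R\to\mathbb R\) be convex with a \(K\)-Lipschitz derivative. Write \(y=\mu+\varepsilon\), where \(\mu\in\mathbb R^n\) is the mean response, and define the training loss and the prediction loss by
\[
L(\beta):=\frac1n\sum_{i=1}^n\bigl\{b((X\beta)_i)-y_i(X\beta)_i\bigr\},\qquad
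R(\beta):=\frac1n\sum_{i=1}^n\bigl\{b((X\beta)_i)-\mu_i(X\beta)_i\bigr\}.
\]

\begin{proposition}[Eventwise bound for generalized linear models]\label{prop:glm}
Let \(\lL,\lR>0\). Let \(\bL\) minimize \(L(\beta)+\lL\|\beta\|_1\), and set \(E=\{j:|\partial_jL(\bL)|=\lL\}\). Let \(\hat\delta\) minimize \(L(\bL+\delta)+\frac{\lR}2\|\delta\|_2^2\) subject to \(\delta_{-E}=0\). Then \eqref{eq:main} and \eqref{eq:main-event}, the latter on \(\mathcal E_\tau(E)\), hold for every \(M\geq K\|\Sigma_{n,E}\|_2\), with
\[
\Delta:=2\{R(\bL)-R(\bL+\hat\delta)\}.
\]
\end{proposition}

\begin{remark}[Logistic regression]
The choice \(b(t)=t^2/2\) and \(\mu=X\beta_0\) returns Theorem~\ref{thm:eventwise}. For logistic regression, \(b(t)=\log(1+e^t)\) and \(K=1/4\). In that case \(\Delta/2\) is the reduction in the average Kullback--Leibler divergence between the true and fitted Bernoulli laws.
\end{remark}

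\section{Discussion}
\label{sec:discussion}

The proof gives each term of Liu's bound a direct meaning. The Lasso stops at a point where the loss still has a gradient of length \(\lL\sqrt{|E|}\) in the selected coordinates. The positive term is the progress guaranteed by one gradient step of size \(1/(M+\lR)\), which the ridge correction must match. The negative term bounds what the noise can cost over a displacement of length \(\lL\sqrt{|E|}/\lR\).

The first stage enters only through the length of this gradient. For any initial estimator and any set \(E\), the same lines give
\[
\Delta\geq\|v\|_2^2\frac{M+2\lR}{(M+\lR)^2}-\frac{2\|g\|_2\|v\|_2}{\lR},
\]
where \(v\) collects the residual correlations on \(E\) and \(g\) the noise correlations. To obtain a prediction gain for another regularized method, it is thus enough to show that its residual correlations exceed those of the noise in Euclidean norm and to take \(\lR\) large.

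\appendix

\section{Deferred Proofs}\label{app:proofs}

\subsection*{Proof of Theorem~\ref{thm:expectation}}

\begin{proof}
Since \(\|\Sigma_{n,E}\|_2\leq\operatorname{tr}\Sigma_{n,E}\leq|E|\), we may take \(M=|E|\) in Theorem~\ref{thm:eventwise}. Together with \(\Delta=0\) for empty \(E\), this gives
\[
\Delta\geq\lL^2\frac{2c+1}{(c+1)^2}\mathbf 1_{\{E\neq\emptyset\}}-\frac{2\lL}cZ(E).
\]
The right side is integrable, so \(\mathbb E\Delta\) is well defined. For fixed \(T_0\) we have \(Z(E)\leq Z(T_0)+Z([p])\mathbf 1_{\{E\not\subseteq T_0\}}\), and Cauchy--Schwarz yields
\[
\mathbb EZ(E)\leq\nu(T_0)+\sqrt{\mathbb E[Z([p])^2]\,\mathbb P(E\not\subseteq T_0)}.
\]
Take expectations in the first display, insert the second, and maximize over \(T_0\).
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:sharp}}

\begin{proof}
We keep the notation of the proof of Theorem~\ref{thm:eventwise}. On \(\mathcal E_\tau(E)\), the condition on \(\tau\) gives \(\|g\|_2\leq\tau\|v\|_2\leq\lR\|w\|_2\). By the maximality of \(d\) and the inequality \(\|d\|_2\geq\|w\|_2\),
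\[
G(d)-G(w)\geq\lR(\|d\|_2+\|w\|_2)(\|d\|_2-\|w\|_2)\geq2\|g\|_2(\|d\|_2-\|w\|_2).
\]
Hence \eqref{eq:gap} implies
\[
\Delta\geq G(d)-2\|g\|_2\|d\|_2\geq G(w)-2\|g\|_2\|w\|_2\geq G(w)-\frac{2\tau\lL^2|E|}{M+\lR}.
\]
The lower bound already obtained for \(G(w)\) proves \eqref{eq:sharp}. For the last claim, note that \(M>0\), because \(v\neq0\) forces \(X_E\neq0\). If \(\lR=\tau M/(1-\tau)\), then \(\lR/(M+\lR)=\tau\), and the bracket in \eqref{eq:sharp} equals \((1-\tau)/(M+\lR)=(1-\tau)^2/M\).
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:glm}}

\begin{proof}
Assume \(E\neq\emptyset\), and extend vectors in \(\mathbb R^{|E|}\) by zero outside \(E\). Put \(d=\hat\delta_E\), \(v=-(\nabla L(\bL))_E\), and \(g=X_E^\top\varepsilon/n\), so that \(\|v\|_2=\lL\sqrt{|E|}\). With \(b'\) applied coordinatewise, define
\[
G(u):=2\{L(\bL)-L(\bL+u)\},\qquad
S(u):=\frac1nX_E^\top\bigl\{b'(X\bL+X_Eu)-b'(X\bL)\bigr\}.
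\]
Since \(R(\beta)=L(\beta)+\langle\varepsilon,X\beta\rangle/n\), identity \eqref{eq:gap} still holds. Since \(b'\) is nondecreasing and \(K\)-Lipschitz, we have \(\langle S(u),u\rangle\geq0\) and \(\|S(u)\|_2\leq M\|u\|_2\).

Now \(\nabla G(u)=2\{v-S(u)\}\), and \(d\) maximizes \(G(u)-\lR\|u\|_2^2\). Thus \(v=S(d)+\lR d\), which gives \eqref{eq:length}. Integrating along a segment gives the standard descent bound
\[
G(u)=2\langle v,u\rangle-2\int_0^1\langle S(tu),u\rangle\,dt\geq2\langle v,u\rangle-M\|u\|_2^2 .
\]
The part of the proof of Theorem~\ref{thm:eventwise} that follows \eqref{eq:length} now applies word for word.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Belloni and Chernozhukov(2013)]{belloni2013}
Belloni, A. and Chernozhukov, V. (2013).
Least squares after model selection in high-dimensional sparse models.
{\em Bernoulli}, 19(2), 521--547.

\bibitem[Chzhen et al.(2019)]{chzhen2019}
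Chzhen, E., Hebiri, M. and Salmon, J. (2019).
On Lasso refitting strategies.
{\em Bernoulli}, 25(4A), 3175--3200. Numbering as in arXiv:1707.05232.

\bibitem[Hoerl and Kennard(1970)]{hoerl1970}
Hoerl, A. E. and Kennard, R. W. (1970).
Ridge regression: biased estimation for nonorthogonal problems.
{\em Technometrics}, 12(1), 55--67.

\bibitem[Liu(2026a)]{liu2026a}
Liu, G. (2026a).
Lasso--Ridge refitting: a two-stage estimator for high-dimensional linear regression.
{\em Japanese Journal of Statistics and Data Science}, 9, 1197--1219. Cited from the preprint arXiv:2512.10632.

\bibitem[Liu(2026b)]{liu2026b}
Liu, G. (2026b).
Prediction suboptimality of the Lasso in sparse linear regression.
{\em arXiv preprint}, arXiv:2601.10100.

\bibitem[Liu(2026c)]{liu2026c}
Liu, G. (2026c).
Generalized ridge refitting for the Lasso and prediction improvement bounds.
{\em arXiv preprint}, arXiv:2609.10933.

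\bibitem[Marquardt(1963)]{marquardt1963}
Marquardt, D. W. (1963).
An algorithm for least-squares estimation of nonlinear parameters.
{\em Journal of the Society for Industrial and Applied Mathematics}, 11(2), 431--441.

\bibitem[Meinshausen(2007)]{meinshausen2007}
Meinshausen, N. (2007).
Relaxed Lasso.
{\em Computational Statistics \& Data Analysis}, 52(1), 374--393.

\bibitem[Nocedal and Wright(2006)]{nocedal2006}
Nocedal, J. and Wright, S. J. (2006).
{\em Numerical optimization}.
Second edition. New York: Springer.

\bibitem[Tibshirani(1996)]{tibshirani1996}
Tibshirani, R. (1996).
Regression shrinkage and selection via the lasso.
{\em Journal of the Royal Statistical Society: Series B}, 58(1), 267--288.

\bibitem[Tibshirani(2013)]{tibshirani2013}
Tibshirani, R. J. (2013).
The lasso problem and uniqueness.
{\em Electronic Journal of Statistics}, 7, 1456--1490.

\end{thebibliography}

\end{document}
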